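# Decentralized Conformal Novelty Detection: Covering the Benjamini–Hochberg Set Is Cheaper than Computing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Loh and Xiang, $K$ agents with $m$ conformal $p$-values each locate the pooled Benjamini–Hochberg (BH) threshold using $O(Km\log(Km))$ bits per agent in the worst case. We ask how many bits are needed if the agents must keep every BH discovery and control the global false discovery rate (FDR), but may reject more. For calibration and test sets of comparable size, the answer is $\min\{K,\sqrt m\}$ bits per agent, up to polylogarithmic factors. Our protocol is deterministic and contains the BH set on every input. Its FDR is at most $\alpha$ whenever a novelty is present, and at most $\alpha+\delta$ under the global null, for any inverse-polynomial $\delta$. For a fixed number of agents, its cost is polylogarithmic in $m$. In contrast, two agents can need $\Omega(m)$ bits to compute the BH set itself, or to remove $\delta$.

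## I. Introduction

Conformal $p$-values turn a learned anomaly score into a list of discoveries with a finite-sample guarantee: the BH procedure [1] applied to them controls the FDR [2], [3]. When the data are spread over a network, the BH threshold depends on every agent, and finding it takes communication.

Loh and Xiang [4] let the agents exchange quantized models, compute local conformal $p$-values, and find the pooled threshold with FastLSU [5]. They bound the cost of FastLSU by
$$Km\left(\lceil\log_2(m+1)\rceil+\lceil\log_2(Km+1)\rceil\right)$$
bits per agent. We determine how far this bound can be lowered without losing any discovery.

Earlier methods either pay a linear cost or give up that guarantee. Quantized QuTE [6] can reproduce BH, using a logarithmic number of bits for each $p$-value. Sample-and-forward [7] uses logarithmically many bits per agent, but its rejections form a subset of the BH set. Proportion matching [8] recovers the BH performance asymptotically under a mixture model. A recent finite-sample version of greedy aggregation [9] uses about $\sqrt{Km}$ bits in total when $K\le m$, and is not guaranteed to contain the BH set.

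We show that containing the BH set can be exponentially cheaper than computing it. The threshold is hard to find when the agents have clusters of $p$-values that may or may not line up. A cluster too large to be noise consists mostly of novelties, and rejecting it pays for ending the search early. Smaller fluctuations can prolong the search only if the pooled count repeatedly approaches the BH line without crossing it, which the randomness of the nulls makes unlikely. We also prove a nearly matching lower bound that allows arbitrary interaction and arbitrary rejection regions.

Several ingredients have precedents. Rejecting dense intervals above the BH threshold appears in [10] and [8]. Enlarging the BH set by using the fraction of non-nulls appears in [11], [12]. Our FDR proof uses the reverse martingale method of [13], and Lemma 2 adapts the chain arguments of Erdős [14] and Lubell [15].

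## II. Background

### A. Problem Statement: Covering the BH Set

Each of $K\ge2$ agents has $\ell$ calibration points and $m$ test points. Put $N=Km$. The *rank* of a test point is one plus the number of its agent's calibration scores that exceed its score. Its conformal $p$-value is its rank divided by $\ell+1$.

In a *protocol*, the agents start with their $p$-values and exchange bits with a server that holds no data. Shared randomness is allowed. Each agent then rejects some of its test points. The *cost* is the largest number of bits that an agent sends and receives. The global FDR is the expectation of the false discovery proportion (FDP) among all rejections in the network, with $0/0=0$.

**Definition 1 (Covering).** A protocol is *covering* if, on every input, it rejects every point that BH at level $\alpha$ rejects when applied to all $N$ $p$-values.

### B. Notation

Let $F_j(t)$ count the test points of agent $j$ with rank at most $t$, and let $V_j(t)$ count the nulls among them. Define
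$$\mu=\frac{m}{\alpha(\ell+1)},\qquad \lambda=K\mu,\qquad T=\lfloor\alpha(\ell+1)\rfloor,\qquad X_j(t)=F_j(t)-\mu t .$$
Dropping the subscript means summing over agents, so $X(t)=F(t)-\lambda t$. BH rejects exactly the points of rank at most
$$\tau=\max\{t\in\{0,\dots,T\}:X(t)\ge0\}.$$
Agent $j$ has $n_j$ null test points. Write $\pi_0=\sum_jn_j/N$, and let $N_1=(1-\pi_0)N$ be the number of novelties.

Throughout, $\alpha\in(0,1)$ and $\kappa\ge1$ are fixed, $m/\kappa\le\ell\le\kappa m$, and $m$ is sufficiently large. Positive constants $c,C,C_0,\dots$ depend only on $\alpha$ and $\kappa$. Unnumbered constants may change from line to line.

**Assumption 1 (Exchangeability).** Almost surely, no agent has tied scores. Given all novelty scores and each agent's unordered set of null scores (calibration and test), the $K$ assignments of null scores to null points are independent and uniformly random.

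We call such a law *admissible*. Nothing is assumed about the number or distribution of the novelties.

**Remark 1.** The scores of [4] are admissible, with or without quantization. They remain so without the $K$-way data split of [4], provided the exchanged models have the permutation invariance assumed there. Indeed, conditioning on all training sets, novelties and unordered remaining nulls fixes every model and leaves the $K$ orderings independent and uniform.

### C. Baselines

*1) Full transmission.* Each agent sends the calibration/test pattern of its sorted scores. This computes $\tau$ with $O(m)$ bits per agent.

*2) FastLSU.* In our notation, FastLSU iterates $t\mapsto\lfloor F(t)/\lambda\rfloor$ from $T$ down to $\tau$. It is slow when $X$ stays just below zero. Theorem 3 shows that every exact method has linear cost in the worst case.

## III. Methods

Fix $0<\delta\le\alpha/(2N)$, and set
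$$L=\ln\frac N\delta,\qquad \phi(u)=\sqrt{uL}+L,\qquad \rho(t)=\frac{C_0\phi(t)}{\mu t},\qquad \eta(t)=\frac{(1-\alpha)t}{16(\ell+1)}.$$
Let $C_1=6C_0/\alpha$ and $J=\lceil C_2KL^4\rceil$, where $C_0$ and $C_2$ come from Lemmas 1 and 3. Choose a positive integer $t_0=O(L)$ such that $\rho(t)\le\min\{\alpha/4,(1-\alpha)/2\}$ for all $t>t_0$.

The protocol maintains a *frontier* $b$ and a *bank*. The bank is a list of rank intervals above $b$, each belonging to one agent and carrying a positive deposit. Let $S$ be the total deposit. Initially $b=T$ and the bank is empty. The following three steps are repeated.

### A. Step 1: Stopping Rules

The agents report $F_j(b)$. The protocol ends with the first of these rules that applies, if any.

- **(a)** If $b\le t_0$, collect $F_j(1),\dots,F_j(b)$, compute $\tau$, and output the BH set.
- **(b)** If $F(b)\ge(1-\eta(b))\lambda b$, reject all points of rank at most $b$.
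- **(c)** If $X(b)+S\ge0$, reject all points of rank at most $b$. Each agent also rejects its points in its own banked intervals.
- **(d)** If Step 2 has been run $J$ times, reject everything.

### B. Step 2: Jump

Let each agent use its most favorable cutoff, and define
$$U(t)=\sum_{j=1}^K\max_{t\le y\le b}X_j(y),\qquad b'=\max\{t\in\{0,\dots,b\}:U(t)\ge0\}.$$
We have $U\ge X$, and $U(b)=X(b)<0$ because (b) failed. By induction, $\tau\le b'<b$.

Since $U$ is nonincreasing, the server finds $b'$ by bisection. For each query, an agent returns a maximizer $y$ and the count $F_j(y)$. A jump therefore costs $O(\log^2m)$ bits per agent.

### C. Step 3: Banking

Call the ranges $[2^k,2^{k+1})$ *epochs*. If $b'$ is outside the epoch of $b$, empty the bank.

Otherwise, let $y_j$ be the smallest maximizer of $X_j$ on $[b',b]$. Agent $j$ banks $(b',y_j]$ with deposit
$$X_j(y_j)-X_j(b')-C_1\phi(b-b'),$$
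provided this number is positive. It informs the server by sending $y_j$, $F_j(y_j)$ and $F_j(b')$.

In both cases, $b'$ becomes the frontier.

### D. Theoretical Guarantees

For the upper bound, we condition throughout as in Assumption 1. The $t$-th largest calibration score of agent $j$ is its $(t+V_j(t))$-th largest null score. Hence, for $1\le t\le T$,
$$F_j(t)=V_j(t)+A_j\big(t+V_j(t)\big),\tag{1}$$
where $A_j(i)$, the number of novelties above the $i$-th largest null score, is a fixed nondecreasing function. Let $\mathcal G_t$ be generated by all $V_j(y)$ with $y\ge t$. By (1), it determines every $F_j(y)$ with $t\le y\le T$.

**Lemma 1 (Null Counts).** The process $M(t)=V(t)/(\lambda t)$ is a reverse martingale for $(\mathcal G_t)$, with mean $\pi_0\alpha$. For a suitable $C_0\ge1$, the event
$$\mathcal E=\Big\{\Big|V_j(t+u)-V_j(t)-\frac{n_ju}{\ell+1}\Big|\le C_0\phi(u)\ \text{ for all } j \text{ and } 0\le t<t+u\le T\Big\}$$
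has probability at least $1-\delta/2$.

**Lemma 2 (Few Near Misses).** There are constants $C_3$ and $C$ with the following property. Suppose $\pi_0\ge\alpha/4$, let $g\ge K$ be an integer, and put $W=\lceil C_3g^2L/K\rceil$. The probability that $\mathcal E$ holds and
$$\{t\in(\tau,T]:X(t)\ge-g\}$$
meets more than $CL$ of the windows $(kW,(k+1)W]$ is at most $4e^{-3L}$.

These lemmas are proved in Appendices A and B.

**Lemma 3 (Number of Jumps).** The protocol always makes $O(\sqrt m)$ jumps. If $\pi_0\ge\alpha/4$ and $C_2$ is large enough, the probability that $\mathcal E$ holds and rule (d) is used is at most $\delta/2$.

*Proof.* We have $U(t)\le F(b)-\lambda t$. A jump happens only when (b) fails, so
$$b'\le F(b)/\lambda<b(1-\eta(b)).$$
Thus each jump to a positive frontier raises $1/b$ by at least $c/m$. After $O(\sqrt m)$ jumps the frontier is at most $\sqrt m$, and at most $\sqrt m$ jumps remain.

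For the second claim, run the protocol without (d). Call a jump *ordinary* if it stays in one epoch and is followed by another jump. Only $O(\log m)$ jumps are not ordinary.

Fix a power of two $w\le T$, and consider the ordinary jumps with length in $[w,2w)$. Put $g=\lceil C_1K\phi(2w)\rceil$. Let $S$ and $S'$ be the total deposits before and after such a jump. Then $S'\ge S+U(b')-X(b')-g$. Since $U(b')\ge0$,
$$X(b')+S'\ge S-g.\tag{2}$$
Rule (c) fails at $b'$, so the left side is negative. Hence $S<g$. Also $X(b')<0$, so $b'>\tau$.

The total deposit never decreases within an epoch. Therefore all but the last of these jumps in each epoch also have $S'<g$. For them, (2) gives $X(b')>-2g$, and their landing points are at least $w$ apart.

Apply Lemma 2 with $2g$ in place of $g$. On $\mathcal E$, and outside the exceptional event of that lemma, the number of these landing points is at most
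$$CL\Big(1+\frac{g^2L}{Kw}\Big)\le CK\Big(L^3+\frac{L^4}{w}\Big).$$
Sum over the $O(\log m)$ values of $w$, and add the $O(\log^2m)$ excluded jumps. The total is $O(KL^4)$. The exceptional events have total probability $O(e^{-3L}\log m)\le\delta/2$. ∎

**Theorem 1 (Covering with Global FDR Control).** The protocol is covering, and its cost is
$$O\Big(\big(L+\min\{KL^4,\sqrt m\}\big)\log^2m\Big).$$
Under every admissible law, its FDR is at most $\alpha$ if $N_1\ge1$, and at most $\alpha+\delta$ if $N_1=0$.

*Proof.* Every frontier is at least $\tau$, so each stopping rule covers the BH set. There are $O(\min\{J,\sqrt m\})$ jumps, and rule (a) costs $O(L\log m)$ bits. This gives the cost.

Let $\sigma=\max\{\tau,1\}$ if rule (a) is used, and let $\sigma$ be the final frontier otherwise. Bisection may inspect ranks below $b'$, but whether $b'=t$ depends only on counts at ranks $t$ and above. The same holds for the bank and for the stopping decision at frontier $t$. So $\sigma$ is a reverse stopping time, and Lemma 1 gives $\mathbb E M(\sigma)=\pi_0\alpha$.

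Set $\beta=\alpha(N_1-\frac12)/N$ if $N_1\ge1$, and $\beta=0$ otherwise. Then $\beta\ge\alpha N_1/(2N)$. We claim that on $\mathcal E$,
$$\mathrm{FDP}\le M(\sigma)+\beta,\tag{3}$$
unless $\pi_0\ge\alpha/4$ and rule (d) is used. Note that $\mathcal E$ implies $|M(t)-\pi_0\alpha|\le\rho(t)$.

*Rule (a).* Either nothing is rejected, or $\mathrm{FDP}=V(\tau)/F(\tau)\le M(\tau)$.

*Rule (b).* Here $M(\sigma)\le(1+\alpha)/2$, so
$$N_1\ge F(\sigma)-V(\sigma)\ge(1-\alpha)\lambda\sigma/4 .$$
It follows that $\beta\ge2\eta(\sigma)$. Hence
$$\mathrm{FDP}\le \frac{M(\sigma)}{1-\eta(\sigma)}\le M(\sigma)+2\eta(\sigma)\le M(\sigma)+\beta .$$

*Rule (c).* Put $q=M(\sigma)+\beta$. Since $\rho(\sigma)\ge1/m\ge\alpha/(2N)$, we have
$$q\ge\alpha-2\rho(\sigma)\ge\alpha/2.$$
For a banked interval $I$ of length $u$, define $a_I=\mu u+C_1\phi(u)$. The number of its owner's test points in $I$ is at least $a_I$ plus its deposit. Each agent's banked intervals are disjoint and lie above $\sigma$. Thus $X(\sigma)+S\ge0$ implies that the total number of rejections satisfies
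$$R\ge\lambda\sigma+\sum_Ia_I.$$
Each $I$ lies in the epoch of $\sigma$, so $u\le\sigma$. As $\phi(u)/u$ is decreasing, $\mu u\rho(\sigma)\le C_0\phi(u)$. Therefore
$$qa_I\ge\alpha\mu u-2C_0\phi(u)+\frac{\alpha C_1}{2}\phi(u)=\frac{mu}{\ell+1}+C_0\phi(u).$$
On $\mathcal E$, this bounds the number of the owner's nulls in $I$. The number of false discoveries is then at most $M(\sigma)\lambda\sigma+q\sum_Ia_I\le qR$.

*Rule (d), with $\pi_0<\alpha/4$.* Here $\mathrm{FDP}=\pi_0$, while $\beta\ge3\alpha/8$.

This proves (3). By Lemmas 1 and 3, it fails with probability at most $\delta$, so
$$\mathrm{FDR}\le\pi_0\alpha+\beta+\delta.$$
If $N_1\ge1$, the right side is $\alpha-\alpha/(2N)+\delta\le\alpha$. If $N_1=0$, it is $\alpha+\delta$. ∎

**Theorem 2 (Lower Bound).** There are constants $c,C$ such that the following holds whenever $\min\{K,m\}\ge C$. Every covering protocol whose FDR is at most $\alpha+1/m$ under all admissible laws with $N_1\ge1$ has cost at least
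$$c\min\{K,\sqrt m\}.$$
This remains true if all messages are public and only the expected number of bits sent by the agents, divided by $K$, is charged under the worst admissible law.

The proof is in Appendix C. For inverse-polynomial $\delta$, Theorems 1 and 2 agree up to a power of $\log N$.

The last result, proved in Section IV, shows that both the extra rejections and the allowance $\delta$ are needed in general.

**Theorem 3 (Exact Computation Is Expensive).** Let $K=2$ and $\alpha(\ell+1)=2m$. A protocol has cost $\Omega(m)$ if either

1. it outputs the BH set with probability at least $2/3$ under every admissible law, or
2. it is covering and has FDR at most $\alpha$ under the global null.

**Remark 2.** The allowance can instead be placed on coverage. If all rejections are discarded with probability $\delta/\alpha$, the FDR is at most $\alpha$ under every admissible law. The output then contains the BH set with probability at least $1-\delta/\alpha$ on every input.

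**Remark 3.** These are worst-case results about the thresholding stage, and they do not reduce the size of the exchanged models. We have not optimized the constants or logarithms, and we report no simulations. Theorem 2 uses coverage with probability one. Whether the factor $K$ can be avoided when coverage may occasionally fail is left open.

## IV. A Two-Agent Example

We use the set disjointness theorem [16]. Two parties holding $x_1,x_2\in\{0,1\}^m$ need $\Omega(m)$ bits to decide whether $x_{1i}=x_{2i}=1$ for some $i$, even with shared randomness and error probability $1/3$.

*Proof of Theorem 3.* Here $\lambda=1$ and $T=2m$. Give the $i$-th test point of agent $j$ rank $2i$ if $x_{ji}=1$, and rank $2i+1$ otherwise. Then $X(t)=-1$ at odd $t\le T$, and
$$X(2i)=x_{1i}+x_{2i}-2.$$
So BH rejects something exactly when the strings intersect. Each such input arises with certainty under an admissible law in which all test points are novelties. One extra bit per agent announces whether it rejected anything. This proves the first case.

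For the second case, observe that $F(\tau)=\tau$ when $\tau\ge1$, and $F(1)=0$ when $\tau=0$. Under the global null, optional stopping therefore gives
$$\mathbb P(\tau\ge1)=\mathbb E M(\max\{\tau,1\})=\alpha.$$
Under this law, the FDR is the probability of rejecting anything, and every array of ranks has positive probability. A covering protocol with FDR at most $\alpha$ must therefore reject nothing on every input with $\tau=0$. It too solves disjointness. ∎

## Appendix A: Proof of Lemma 1

Sort the null scores of agent $j$ in decreasing order, and label each as calibration or test. The resulting string is uniform among strings with $\ell$ calibration labels and $n_j$ test labels. Equivalently, the $\ell+1$ increments of $V_j$ are uniform among nonnegative integer vectors with sum $n_j$.

Given $\mathcal G_t$, the first $t$ increments are exchangeable, so
$$\mathbb E[V_j(t-1)\mid\mathcal G_t]=\frac{t-1}{t}V_j(t).$$
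Thus $M$ is a reverse martingale, and $M(\ell+1)=\pi_0\alpha$.

By exchangeability, $V_j(t+u)-V_j(t)$ has the law of $V_j(u)$. For an integer $0\le v\le n_j$, we have $V_j(u)\le v$ exactly when the first $u+v$ labels include at least $u$ calibration labels. That count is hypergeometric. Its mean minus $u$ equals
$$\frac{\ell}{\ell+n_j}\Big(v-\frac{un_j}{\ell}\Big).$$
A hypergeometric count from $k$ draws deviates from its mean by $x$ in a given direction with probability at most $e^{-2x^2/k}$ [17]. Hence, for $y\ge C$,
$$\mathbb P\Big(\Big|V_j(u)-\frac{un_j}{\ell+1}\Big|>y\Big)\le2\exp\Big(-\frac{cy^2}{u+y}\Big).$$
For $y=C_0\phi(u)$ and $C_0$ large, this is at most $2e^{-3L}$. A union bound over the $O(N^2)$ triples $(j,t,u)$ finishes the proof. ∎

## Appendix B: Proof of Lemma 2

Call agent $j$ *rich* if $n_j\ge\alpha m/8$. Since $\pi_0\ge\alpha/4$, at least $\alpha K/8$ agents are rich.

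Consider a window $I_k=(kW,(k+1)W]$ with $k\ge1$ and $a=(k+2)W\le T$. At most three other windows meet $[1,T]$. Put $f_k=\max_{t\in I_k}X(t)$.

Since $a\ge C_3L$, for large $C_3$ the event $\mathcal E$ implies
$$\mathcal E_k=\{ca\le V_j(a)\le Ca\text{ for every rich }j\}\in\mathcal G_a,$$
with $c,C$ independent of $C_3$. We first show that on $\mathcal E_k$,
$$\mathbb P(-g\le f_k<0\mid\mathcal G_a)\le\mathbb P(f_k\ge0\mid\mathcal G_a)+2e^{-3L}.\tag{B.1}$$

*1) Fair coins.* Given $\mathcal G_a$, the labels before the $a$-th calibration label of agent $j$ form a uniform string with $a-1$ calibration labels and $V_j(a)$ test labels. These strings are independent across agents.

For each rich agent, pair the first $\lfloor c'W\rfloor$ positions of its string with the last $\lfloor c'W\rfloor$, where $c'$ is a small constant. Reveal the pairs one at a time. At least half of the labels of each type remain throughout, so each pair has two different labels with conditional probability at least $c$. By Chernoff's bound, for large $C_3$ the total number $D$ of such pairs satisfies
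$$D\ge cKW\ge100g^2L,$$
except with probability $e^{-3L}$.

Now condition on all unpaired labels and on the unordered labels of each pair. The orientations of the $D$ mixed pairs are independent fair bits. Let a bit equal one when the test label comes first.

Fix $t\in I_k$. The $t$-th calibration label has at least $W$ calibration labels before it, and at least $W-1$ after it within the string. It therefore lies between the two groups of paired positions. Changing a bit from zero to one moves it strictly later, which raises $V_j(t)$ by at least one. By (1), the change also raises $f_k$ by at least one.

*2) A random chain.* Generate the bits by choosing a uniform ordering of them and setting the first $Z$ to one, where $Z\sim\mathrm{Bin}(D,1/2)$ is independent of the ordering. Fix the ordering. If $f_k\ge-g$ is possible, let $i$ be the least value of $Z$ for which it holds. Then
$$\{f_k\ge-g\}=\{Z\ge i\},\qquad\{f_k\ge0\}\supseteq\{Z\ge i+g\}.$$

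Let $z^*=D/2+\sqrt{3DL/2}$, so that $\mathbb P(Z>z^*)\le e^{-3L}$. Put $x=\sqrt{3DL/2}+g$. When $D\ge100g^2L$, we have $2x/D\le0.27/g$. For $0\le z\le z^*$, it follows that
$$\frac{\mathbb P(Z=z)}{\mathbb P(Z=z+g)}=\prod_{y=z}^{z+g-1}\frac{y+1}{D-y}\le\Big(\frac{1+2x/D}{1-2x/D}\Big)^g\le2 .$$
Thus $\mathbb P(Z\ge i)\le2\mathbb P(Z\ge i+g)+e^{-3L}$. Averaging, and adding the probability that $D$ is too small, gives (B.1).

*3) Many windows.* Visit the windows of one parity in decreasing order of $k$. The value $f_k$ is $\mathcal G_{kW}$-measurable, and $\mathcal G_{kW}$ is the conditioning used in (B.1) for the next window $I_{k-2}$.

Start a process $Q$ at one. At window $k$, set it to zero if $\mathcal E_k$ fails or $f_k\ge0$. Otherwise, double it if $f_k\ge-g$, and leave it unchanged if not. By (B.1), each multiplier has conditional mean at most $1+2e^{-3L}$. Since $(1+2e^{-3L})^T\le2$, the maximal inequality for nonnegative supermartingales gives
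$$\mathbb P(\sup Q\ge2^h)\le2^{1-h}.$$

Suppose $\mathcal E$ holds and the set in the lemma meets more than $2h+4$ windows. Discard the three exceptional windows and the window containing $\tau$. The rest lie entirely above $\tau$, where $X<0$, and at least $h$ of them share a parity. For that parity, $Q$ reaches $2^h$. Taking $h=\lceil5L\rceil$ bounds the probability by $4e^{-3L}$. ∎

## Appendix C: Proof of Theorem 2

We construct data for which $X$ runs just below zero and extra rejections raise the FDR. A covering protocol must then often certify that there is no late crossing, and such a certificate reveals most of the agents' counts.

Choose a large integer constant $h$, and then a small constant $\gamma>0$. Let $r$ be the largest power of two not exceeding $\gamma^3\min\{K,\sqrt m\}$. By the hypothesis on $K$ and $m$, we may take $r$ as large as needed. Set
$$\epsilon=\frac\gamma r,\qquad\alpha'=\frac\alpha{1-\epsilon},\qquad H=hr,\qquad t_1=\frac r{128},\qquad s=\lceil4\epsilon\lambda t_1\rceil .$$
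Then $c\gamma K\le s\le\min\{5\epsilon\lambda t_1,\lambda,K\}$ and $H/m\le h\gamma^5\epsilon$.

*1) The data.* The agents are independent. Each agent $j\le s$ has one *planted* novelty that scores above all its other points. Let $m_j=m-\mathbf 1\{j\le s\}$.

The other $\ell+m_j$ points of agent $j$ occupy fixed distinct scores, which we call positions $1,2,\dots$ in decreasing order of score. Each of the first $H$ positions holds a novelty independently with probability $\nu$, where
$$\frac\nu{1-\nu}=\frac{1-\alpha'}{\alpha'}\cdot\frac{m-H}{\ell+m-H}.$$
The calibration and null test points fill the remaining positions in uniform random order. Test indices are assigned at random. This is a mixture of admissible laws with $N_1\ge1$, so the assumed FDR and cost bounds apply to it.

*2) Every unplanted test point may be null.* Condition on which positions hold test points. A set $A$ of test positions among the first $H$ is the set of unplanted novelties with probability proportional to
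$$\Big(\frac\nu{1-\nu}\Big)^{|A|}\Big/\binom{\ell+m_j-|A|}{\ell}.$$
Adding one position to $A$ multiplies this weight by
$$\frac\nu{1-\nu}\cdot\frac{\ell+m_j-|A|}{m_j-|A|}\le\frac{1-\alpha'}{\alpha'}.$$
So each unplanted test point is null with conditional probability at least $\alpha'$.

Let $R$ be the protocol's total number of rejections, and read $s/0$ as $\infty$. Then $\mathrm{FDR}\ge\alpha'(1-\mathbb E\min\{1,s/R\})$. The FDR bound forces
$$\mathbb E\min\{1,s/R\}\ge\epsilon-\frac1{\alpha m}\ge\frac\epsilon2.\tag{C.1}$$

*3) The counts.* Fix a position $i\le H$. Condition on the earlier calibration/test labels and on the novelty status of every other position. Changing the status of $i$ changes the number of null test points by one. This changes the likelihood of the earlier labels by a factor $1+O(H/m)$. Position $i$ therefore holds a calibration point with conditional probability
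$$(1-\nu)\frac{\ell}{\ell+m}\big(1+O(H/m)\big).$$
Given only the earlier labels, the odds of test against calibration are thus $\mu(1-\epsilon)(1+O(H/m))$. For small $\gamma$, they lie in $[\mu(1-\frac32\epsilon),\mu]$. In particular, each label has conditional probability at least some $c_1>0$ that does not depend on $h$ or $\gamma$.

For $1\le t\le r$, let $G_j(t)=F_j(t)-\mathbf 1\{j\le s\}$. Couple the labels with an i.i.d. sequence whose odds are $\mu(1-\frac32\epsilon)$. Let $Y_j(t)$ count the test labels before the $t$-th calibration label of that sequence. The coupling can be chosen, independently across agents, so that
$$G_j(t)\ge Z_j(t):=\min\{Y_j(t),H-r\}.$$
By Chernoff's bound, we can fix $h$ so that both $\mathbb P(r+G_j(r)>H)$ and $\mathbb E(Y_j(r)-H+r)_+$ are at most $e^{-r}$. Since $Y_j(t)$ is a sum of $t$ independent geometric variables, for large $r$ we get
$$\mu t(1-2\epsilon)\le\mathbb EZ_j(t)\le\mu t,\qquad\operatorname{Var}Z_j(t)\le Ct.$$

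Now use $X(t)\ge s+\sum_jZ_j(t)-\lambda t$. For $t\le t_1$, the right side has mean at least $s/2$. Each $Z_j(t)$ falls below its mean by at most $\mu t$, and $s\le K$. Bernstein's inequality gives
$$\mathbb P(\tau<t)\le\mathbb P(X(t)<0)\le e^{-c\gamma^2K/t}\le\frac{Ct^2}{\gamma^4K^2}\qquad(1\le t\le t_1).\tag{C.2}$$
The mean and variance bounds also give
$$\mathbb P\Big(F(r/2)<\frac{\lambda r}4\Big)\le\frac C{Kr},\qquad\mathbb E(-X(t))_+\le2\epsilon\lambda r+C\sqrt{Kr}\le C\gamma K\quad(t\le r).\tag{C.3}$$

*4) The protocol often leaves a small rank unrejected.* Append one bit per agent to the transcript, saying whether that agent rejects all its points of rank at most $r/2$. Let $\mathcal A$ be the event that some agent does not.

Coverage gives $R\ge\lambda\tau$. Split $\{\tau<t_1\}$ into dyadic ranges and use $s\le\lambda$. By (C.2), this event contributes to the left side of (C.1) at most
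$$\sum_{t=1,2,4,\dots,t_1}\frac2t\,\mathbb P(\tau<t)\le\frac{Cr}{\gamma^4K^2}\le C\gamma\epsilon.$$
By (C.3), the event $F(r/2)<\lambda r/4$ also contributes at most $C\gamma\epsilon$.

Outside these two events, $s/R\le5\epsilon$ on $\mathcal A$, and $s/R\le4s/(\lambda r)\le\epsilon/6$ off $\mathcal A$. Hence
$$\frac\epsilon2\le5\epsilon\,\mathbb P(\mathcal A)+\frac\epsilon6+C\gamma\epsilon.$$
For small $\gamma$, this gives $\mathbb P(\mathcal A)\ge1/20$.

*5) On $\mathcal A$, the transcript reveals the counts.* Fix all random coins. The inputs that produce a given extended transcript form a product set $\prod_j\mathcal X_j$ [18]. Let $u_j(t)$ be the largest value of $F_j(t)$ on $\mathcal X_j$.

On $\mathcal A$, we must have $\sum_ju_j(t)<\lambda t$ for every $t\in[r/2,r]$. Otherwise, combining the agents' maximizers would give an input with the same transcript and $\tau\ge r/2$, contradicting coverage. Since the counts are integers, on $\mathcal A$ we have
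$$\#\{j:u_j(t)\ne F_j(t)\}\le\sum_j\big(u_j(t)-F_j(t)\big)\le(-X(t))_+.\tag{C.4}$$

For $r/2<t\le r$, call the pair $(j,t)$ *predicted* if $t+G_j(t-1)\le H$ and
$$F_j(t)-F_j(t-1)=u_j(t)-u_j(t-1).$$
There are $Kr/2$ pairs. By (C.3) and (C.4), the expected number of unpredicted pairs on $\mathcal A$ is at most $(C\gamma+e^{-r})Kr$.

Suppose the agents send at most $KB$ bits in expectation. For small $\gamma$ and large $r$, two applications of Markov's inequality show that both of the following hold with probability at least $1/40$:

- the extended transcript has at most $K(80B+1)$ bits;
- at most a fraction $c_1/2$ of the pairs are unpredicted.

On the other hand, fix any array $u$, and reveal the increments agent by agent in increasing order of $t$. The increment at $(j,t)$ is zero exactly when position $t+G_j(t-1)$ holds a calibration point. Each pair is therefore predicted with conditional probability at most $1-c_1$. By the Azuma–Hoeffding inequality, the fraction of unpredicted pairs is at most $c_1/2$ with probability at most $e^{-c_1^2Kr/4}$.

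For fixed coins, the transcript determines $u$. A union bound over short transcripts, averaged over the coins, gives
$$\frac1{40}\le2^{K(80B+1)+1}\,e^{-c_1^2Kr/4}.$$
Thus $B\ge cr$ for large $r$. Since $r\ge\frac12\gamma^3\min\{K,\sqrt m\}$, the theorem follows. ∎
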